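# Three Hessians Suffice: A Near-optimal Clipped Second-order Optimizer for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2023) analyze a deterministic version of their optimizer Sophia on convex losses whose Hessian changes by at most a factor of two within distance $R$. Their runtime bound is $O(dK+\ln(1/\epsilon))$, with a new Hessian at every step. Here $d$ is the dimension, $K=\Delta/(\mu R^2)$, $\Delta$ is the initial loss gap, and $\mu$ is the smallest curvature at the minimizer. Under the same assumptions, we give a clipped second-order method that takes $O(K^{2/3}+\ln(1/\epsilon))$ gradient steps and evaluates **three Hessians in the entire run**. The bound involves neither the dimension nor the largest curvature, even logarithmically. In high dimension it is optimal for deterministic algorithms up to a factor $\ln^2K$, however many Hessians they use. Earlier accelerated methods assume a weaker form of Hessian stability and use polynomially many Hessians. We prove that under that weaker assumption, a constant number of Hessians forces nearly $K$ steps. For the unmodified Sophia update, we show that the sharp leading term is $\sqrt d\,K$.

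## 1 Introduction

Sophia (Liu et al., 2023) divides the gradient by a curvature estimate and clips the result. Its designers argue that clipping makes it safe to reuse an old estimate, which keeps the method cheap. Their convergence theorem does not capture this, because it recomputes the Hessian at every step. Its burn-in time $dK$ also grows linearly with the number of parameters.

Methods for Hessian-stable functions need fewer steps. Trust-region Newton removes the dimension (Karimireddy et al., 2018), and acceleration lowers the exponent of $K$ to $2/3$ (Carmon et al., 2020). These methods still recompute the Hessian in each ball of radius $R$ that they work in.

This paper introduces **A**nchored **C**lipped **N**ewton (ACN), which removes the need to do so. The table compares the worst-case bounds for $K\ge1$, up to absolute constants.

| Method | Steps | Hessians |
|---|---|---|
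| Sophia (Liu et al., 2023) | $dK+\ln\frac{\mu R^2}{d\epsilon}$ | one per step |
| Trust region (Karimireddy et al., 2018) | $K\ln\frac\Delta\epsilon$ | one per step |
| Ball acceleration (Carmon et al., 2020) | $K^{2/3}\times$ logarithms of accuracy and smoothness | $K^{2/3}\times$ logarithms |
| **ACN (Theorem 3.3)** | $K^{2/3}+\ln\frac{\mu R^2}{\epsilon}$ | **3** |
| **Lower bound (Theorem 3.4)** | $K^{2/3}/\ln^2K+\ln\frac{\mu R^2}{\epsilon}$ | unrestricted |

The gain comes from the exact form of Sophia's assumption. It bounds the operator norm of a ratio of Hessians, which is stronger than bounding the eigenvalues of that ratio. We show that it has a global consequence: *points with similar gradients have similar Hessians, however far apart they are*. A Hessian computed where the gradient is small can therefore be used throughout the burn-in.

## 2 Method

Section 2.1 explains why an old Hessian remains useful. Section 2.2 gives the update, and Section 2.3 describes where the Hessians are evaluated.

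We write $H=\nabla^2L$ for the Hessian of the loss, $L^*=\min L$, $\|w\|_P^2=w^\top Pw$, and $\ln_+=\max\{\ln,0\}$. Unmarked norms are Euclidean or operator norms. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants.

### 2.1 Motivations

**Limitations of comparing Hessians by distance.** Chaining the factor-two assumption over a distance $D$ compares two Hessians only up to $2^{\lceil D/R\rceil}$. This suggests a refresh whenever the iterate moves by $R$.

**Comparing Hessians by gradients.** Lemma B.2 shows that for all $x$ and $y$,
$$H(y)\preceq4H(x)+\frac6R\|\nabla L(y)-\nabla L(x)\|\,I.\tag{1}$$
Sharp directions can make the gradient itself very large, so we apply (1) at nearby points. Call $x$ **$\lambda$-calm** for $L$ if some $p$ with $\|p-x\|\le R$ has $\|\nabla L(p)\|\le\lambda R$. The matrices $H(x)+\lambda I$ at all $\lambda$-calm points agree up to a factor of 25.

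### 2.2 ACN: Anchored Clipped Newton

Let $A$ be the Hessian at a $\lambda$-calm point, which we call the *anchor*. Fix $C_0=1250$ and the clipping radius $\varrho=R/(2C_0)$.

**Clipping with a shared floor.** Sophia's clipping raises the curvature of coordinate $i$ to at least $|g_i|/\rho$, where $g$ is the gradient and $\rho$ is the threshold. We instead add one number $\lambda'$ to all curvatures. Its choice keeps the pre-conditioned gradient shorter than $\varrho$. It also certifies that the current point is $\lambda'$-calm, so that $A$ is valid there.

**Momentum.** A step that lowers the objective enough is accepted. Otherwise its gradient gives a half-space containing the minimizer, and an auxiliary point $v$ is projected onto that half-space. In Algorithm 1, $F$ is a regularized loss, $E$ bounds its gap at $x$, and $r$ bounds the distance from $x$ to its minimizer.

**Algorithm 1** $\mathrm{Reduce}(F,x,E,r;A,\lambda)$

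1. Set $J=\big\lceil10^6\max\{\sqrt{\lambda r^2/E},\,(r/R)^{2/3}\}\big\rceil$, $\tau=1/J$, $P=A+\lambda I$, $v=x$.
2. Repeat $7J$ times:
   - Set $y=(1-\tau)x+\tau v$ and $g=\nabla F(y)$. If $g=0$, return $y$.
   - Find the smallest $\lambda'\ge\lambda$ with $g^\top(A+\lambda'I)^{-1}g\le\lambda'\varrho^2$.
   - Set $u=y-C_0^{-1}(A+\lambda'I)^{-1}g$.
   - If $F(u)\le F(x)-\tau E/8$, *accept*: $x\leftarrow u$.
   - Otherwise *reject*: $v\leftarrow v-\dfrac{F(y)-F(x)+\tau E/4}{\tau\,g^\top P^{-1}g}\,P^{-1}g$.
3. Return $x$.

A step uses one gradient and $O(1)$ function values. Given an eigendecomposition of $A$, it costs $O(d^2)$ arithmetic operations and the solution of one monotone scalar equation.

### 2.3 Choosing Where to Evaluate the Hessian

Algorithm 2 uses an $\ell$-calm anchor to find an $\ell'$-calm one, where $\ell'\le\ell$. It accumulates regularizers of increasing strength, as in Allen-Zhu (2018) and Lan et al. (2023).

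**Algorithm 2** $\mathrm{Anchor}(x_0,E,\ell';A,\ell)$

Set $F_{-1}=L$. For $s=0,1,2,\dots$:

1. Set $E_s=4^{-s}E$, $\nu_s=2^s(\ell'R)^2/(25E)$, $r_s=\sqrt{2E_s/\nu_s}$, and $F_s=F_{s-1}+\frac{\nu_s}2\|\cdot-x_s\|^2$.
2. If $r_s\le R$, return $x_s$.
3. Set $x_{s+1}=\mathrm{Reduce}(F_s,x_s,E_s,r_s;A,\ell)$.

The full method halves a bound $E$ on the gap in each stage. Its parameter $n$ bounds the initial distance to the minimizer in units of $R$.

**Algorithm 3** $\mathrm{ACN}(\theta_0,\Delta,\mu,R,\epsilon,n)$

1. Set $N=2n^{2/3}$, $x=\theta_0$, $E=\Delta$, $\ell=\Delta/R^2$, $A=H(\theta_0)$.
2. While $E>\max\{\epsilon,\mu R^2/4\}$:
   - Set $\lambda=\max\{E,n\mu R^2\}/(NR^2)$ and $r=\min\{3nR,\,8E/(\mu R)\}$.
   - While $\ell>\lambda$, *refresh*: set $\ell'=\sqrt{\ell E}/(NR)$, then $A\leftarrow H(\mathrm{Anchor}(x,E,\ell';A,\ell))$, then $\ell\leftarrow\ell'$.
   - With $L_E=L+\frac{E}{4n^2R^2}\|\cdot-\theta_0\|^2$, set $x\leftarrow\mathrm{Reduce}(L_E,x,E,r;A,\lambda)$, then $E\leftarrow E/2$.
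3. Set $A=H(x)$. Repeat $\lceil16\ln_+(E/\epsilon)\rceil$ times: $x\leftarrow x-\frac14A^{-1}\nabla L(x)$.
4. Return $x$.

## 3 Theoretical Analysis

We use the two assumptions of Liu et al. (2023). Invertibility of the Hessian is implicit in their second assumption, and we make it explicit.

**Assumption 3.1.** The loss $L:\mathbb R^d\to\mathbb R$ is $C^2$, has a positive definite Hessian everywhere, and attains its minimum at $\theta^*$.

**Assumption 3.2.** For some $R>0$, we have $\|H(\theta')^{-1}H(\theta)\|\le2$ whenever $\|\theta-\theta'\|\le R$.

Let $\Delta\ge L(\theta_0)-L^*$ and $\mu\le\lambda_{\min}(H(\theta^*))$ be positive, and put $K=\Delta/(\mu R^2)$. Theorem 4.3 of Liu et al. reaches gap $\epsilon$ with $O(dK+\ln\frac{\mu R^2}{32d\epsilon})$ gradients and as many Hessians. Our main result reduces both counts.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, ACN with $n=\max\{1,4K\}$ returns a point with gap at most $\epsilon$, using at most three Hessians and*
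$$T\lesssim1+K^{2/3}+\ln_+\frac{\mu R^2}{\epsilon}$$
*gradient and function evaluations.*

*More generally, take any $n\ge\max\{1,\|\theta_0-\theta^*\|/R\}$ and let $\Lambda=\ln_+\frac{\Delta}{\max\{\epsilon,\,n\mu R^2\}}$. Then ACN reaches gap at most $\epsilon$ with at most $3+\lceil3\Lambda/\ln(2n)\rceil$ Hessians and*
$$T\lesssim n^{2/3}(1+\Lambda)+\ln_+\frac{\mu R^2}{\epsilon}.$$

In the first statement, one Hessian is used to locate a good anchor, one carries the burn-in, and one gives the final linear convergence. The second statement allows a comparison with bounds written in terms of the initial distance, since $\Lambda\le\ln_+(\Delta/\epsilon)$.

For the lower bounds, a *query* returns the value and gradient at any chosen point. A *Hessian query* also returns the Hessian. We consider both Assumption 3.2 and its consequence
$$\|\theta-\theta'\|\le R\ \Longrightarrow\ H(\theta)\preceq2H(\theta'),\tag{2}$$
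which is the Hessian stability of Carmon et al. (2020).

**Theorem 3.4.** *There are absolute constants $K_0,c>0$ with the following property. Fix $\Delta,\mu,R$ with $K\ge K_0$, and let $d\ge K$ and $\epsilon\le\mu R^2$. Suppose a deterministic algorithm reaches gap at most $\epsilon$ within $T$ queries on every loss with these parameters in a given class.*

*(a) For the class defined by Assumptions 3.1 and 3.2, even if all queries are Hessian queries,*
$$T\gtrsim\frac{K^{2/3}}{\ln^2K}+\ln\frac{\mu R^2}{\epsilon}.$$

*(b) For the class defined by Assumption 3.1 and (2), if there are at most $m$ Hessian queries and $1\le m\le cK^{2/3}/\ln^2K$, then*
$$T\gtrsim\frac{K}{\sqrt m\,\ln^3K}.$$

By part (a), additional Hessians can save at most a factor $\ln^2K$ over ACN. By part (b), a method that relies only on (2) needs nearly $K^{2/3}$ Hessians to finish in $O(K^{2/3})$ steps. Thus Theorem 3.3 cannot follow from Hessian stability alone.

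Finally, some change to the update is necessary. Liu et al. analyze
$$\theta_{t+1}=\theta_t-\tfrac12V_t^\top\mathrm{clip}\big(V_tH(\theta_t)^{-1}\nabla L(\theta_t),\rho\big),\qquad\rho=\frac R{2\sqrt d},\tag{3}$$
where the rows of $V_t$ are orthonormal eigenvectors of $H(\theta_t)$, and clip truncates each entry to $[-\rho,\rho]$.

**Theorem 3.5.** *Under Assumption 3.1 and (2), update (3) reaches gap at most $\epsilon$ in*
$$T\lesssim1+\sqrt d\,(K+\sqrt K)+\ln_+\frac{\mu R^2}{d\epsilon}$$
*steps. For every $d$ and $K\ge6$, some loss satisfying Assumptions 3.1 and 3.2 makes it take $T\gtrsim\sqrt d\,K$ steps to reach a gap below $\mu R^2/4$.*

All proofs are in Appendix B.

## 4 Related work

**Newton Methods with Stable Hessians.** Karimireddy et al. (2018) proved linear convergence of trust-region Newton under local Hessian stability. The upper bound in Theorem 3.5 adapts their argument to coordinate-wise clipping.

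The closest earlier result is the ball acceleration of Carmon et al. (2020). In our notation, it takes $n^{2/3}\ln(\Delta/\epsilon)$ linear solves, times three further logarithms that involve the smoothness constant. Carmon et al. (2022) removed its bisection, and Doikov (2023) obtained the exponent $2/3$ for quasi-self-concordant functions by gradient regularization. These methods evaluate a Hessian in every outer iteration. They do not need the operator-norm form of stability. The lower bound of Carmon et al. (2020) concerns a ball oracle on a non-smooth function, so it does not apply to our class.

**Lazy and Inexact Hessians.** Doikov et al. (2023) analyzed Hessian reuse when the Hessian is Lipschitz. Zhang et al. (2026) gave nearly matching upper and lower bounds for that class. Their hard instance has blocks that a gradient reveals one coordinate at a time and a Hessian reveals at once. Theorem 3.4(b) uses the same mechanism. Semenov et al. (2025) prove non-accelerated rates when the Hessian error is assumed to be controlled by the gradient norm. Inequality (1) derives a control of this kind from Assumption 3.2. Its proof follows a curve along which the gradient moves linearly, a device also used by Liu et al. (2023).

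**Acceleration and Small Gradients.** Algorithm 1 combines Levenberg–Marquardt damping, a Polyak-type projection, and the accelerated level idea of Lan (2015). Vankov et al. (2024) accelerated clipped gradient steps to the exponent $2/3$ under $(L_0,L_1)$-smoothness, using a line search. Their bound depends on $L_0$, which is at least the largest curvature at the minimizer. The regularization scheme of Algorithm 2 was developed for making gradients small (Allen-Zhu, 2018; Lan et al., 2023).

## 5 Conclusion

Under the assumptions introduced for Sophia, the gradient controls the change of the Hessian over the whole space. As a result, three Hessians give a dimension-free runtime of $O(K^{2/3}+\ln(1/\epsilon))$. In high dimension, no deterministic second-order method improves on this by more than a factor $O(\ln^2K)$.

## A Limitations

**Setting.** Like the theorem it improves, our analysis is deterministic and convex and uses full Hessians. It makes no claim about language model training. The absolute constants are large and have not been optimized.

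**Inputs.** ACN uses function values and the bounds $\Delta$ and $\mu$. Update (3) needs only $R$ and $d$.

**Optimality.** The lower bounds cover deterministic algorithms in high dimension. A factor $\ln^2K$ remains between Theorems 3.3 and 3.4(a).

## B Theoretical Analyses: Details of Section 3

Theorem 3.3 follows from the comparison of Hessians at calm points (Lemma B.3), the descent lemma (Lemma B.4), and the guarantees for the two subroutines (Lemmas B.5 and B.6).

**Lemma B.1.** *Let $L$ satisfy Assumption 3.1.*

*(i) Assumption 3.2 holds if and only if $\|H(\theta)w\|\le2\|H(\theta')w\|$ for all $w$ and all $\|\theta-\theta'\|\le R$. It implies (2).*

*(ii) Assumptions 3.1 and 3.2 are preserved by adding a quadratic with Hessian $\nu I$, $\nu>0$.*

*(iii) Under (2), a point $\theta$ with gap $e=L(\theta)-L^*$ satisfies*
$$\|\theta-\theta^*\|^2_{H(\theta^*)}\le4e\max\Big\{1,\frac{\|\theta-\theta^*\|}R\Big\},$$
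$$\|\theta-\theta^*\|\le\max\Big\{2\sqrt{\frac e\mu},\frac{4e}{\mu R}\Big\}\le\max\Big\{R,\frac{4e}{\mu R}\Big\}.$$

*Proof.* (i) Transposition gives $\|H(\theta')^{-1}H(\theta)\|=\|H(\theta)H(\theta')^{-1}\|$, which proves the equivalence. Eigenvalues are bounded by the operator norm, which gives (2).

(ii) Apply (i) to each term of $\|(H+\nu I)w\|^2=\|Hw\|^2+2\nu w^\top Hw+\nu^2\|w\|^2$. Strong convexity provides a minimizer.

(iii) Assume $\theta\ne\theta^*$ and let $s=\min\{1,R/\|\theta-\theta^*\|\}$. Convexity, Taylor's formula and (2) give
$$se\ge L(\theta^*+s(\theta-\theta^*))-L^*\ge\tfrac14s^2\|\theta-\theta^*\|^2_{H(\theta^*)}.$$
This is the first claim. The second follows from $H(\theta^*)\succeq\mu I$, and from the fact that $2\sqrt{e/\mu}$ is the geometric mean of $R$ and $4e/(\mu R)$. ∎

Through the proof of Theorem 3.3, $L$ satisfies both assumptions.

**Lemma B.2.** *Inequality (1) holds for all $x,y\in\mathbb R^d$.*

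*Proof.* For $s\in[0,1]$, let $g_s=(1-s)\nabla L(x)+s\nabla L(y)$. The convex functions $L-\langle g_0,\cdot\rangle$ and $L-\langle g_1,\cdot\rangle$ have unique minimizers, so they are coercive. Their convex combination $L-\langle g_s,\cdot\rangle$ is then coercive too. Hence there is a unique $x_s$ with $\nabla L(x_s)=g_s$. By the inverse function theorem, $x_s$ is a $C^1$ curve from $x$ to $y$, with $\dot x_s=H(x_s)^{-1}(g_1-g_0)$.

Fix $w$ with $\|w\|=R$, and define $q(\theta)=\langle\nabla L(\theta+w)-\nabla L(\theta),w\rangle$. By (2),
$$\tfrac12\|w\|_{H(\theta)}^2\le q(\theta)\le2\|w\|_{H(\theta)}^2.$$
By Lemma B.1(i),
$$\frac{d}{ds}q(x_s)=\big\langle\big(H(x_s+w)H(x_s)^{-1}-I\big)(g_1-g_0),w\big\rangle\le3R\|g_1-g_0\|.$$
Integrating gives $\frac12\|w\|^2_{H(y)}\le2\|w\|^2_{H(x)}+3R\|g_1-g_0\|$, which is (1). ∎

For positive definite matrices, write $X\approx_CY$ if $C^{-1}Y\preceq X\preceq CY$.

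**Lemma B.3.** *If $x$ and $x'$ are $\lambda$-calm, then $H(x)+\lambda I\approx_{25}H(x')+\lambda I$. The initial point $\theta_0$ is $(\Delta/R^2)$-calm.*

*Proof.* Let $p$ and $p'$ be the points in the definition of calmness. By (2) and (1),
$$H(x)\preceq2H(p)\preceq8H(p')+24\lambda I\preceq16H(x')+24\lambda I.$$
Adding $\lambda I$ and exchanging the two points proves the first claim.

Now let $p$ minimize $L$ on the ball of radius $R$ around $\theta_0$. Either $\nabla L(p)=0$, or $p$ is on the boundary and $\nabla L(p)$ is a positive multiple of $\theta_0-p$. In both cases,
$$R\|\nabla L(p)\|=\langle\nabla L(p),\theta_0-p\rangle\le L(\theta_0)-L(p)\le\Delta.\qquad∎$$

Call $(F,A,\lambda)$ *admissible* if:

- $F-L$ is a quadratic with Hessian $\nu I$, where $0<\nu\le\lambda$;
- the minimizer $z$ of $F$ satisfies $\|\nabla L(z)\|\le\lambda R$;
- $A$ is the Hessian of $L$ at a point that is $\lambda$-calm for $L$.

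In this case Lemma B.3 gives $H(z)+\lambda I\approx_{25}A+\lambda I$. Since $\nu\le\lambda$, it follows that
$$\nabla^2F(z)+\lambda'I\approx_{50}A+\lambda'I\qquad\text{for all }\lambda'\ge\lambda.\tag{4}$$
By Lemma B.1(ii), Lemma B.3 also applies to $F$. Since $\nabla F(z)=0$ and $C_0=25\cdot50$,
$$\nabla^2F(y)+\lambda'I\approx_{C_0}A+\lambda'I\qquad\text{if }\lambda'\ge\lambda\text{ and }y\text{ is }\lambda'\text{-calm for }F.\tag{5}$$

**Lemma B.4 (Descent Lemma).** *Let $(F,A,\lambda)$ be admissible. For any $y$, define $P,g,\lambda',u$ as in Algorithm 1. Put $|g|=\|g\|_{P^{-1}}$ and $b=\sqrt\lambda\,\varrho$. Then*
$$F(u)\le F(y)-\frac1{2C_0}\min\{|g|^2,\,b|g|\}.$$

*Proof.* Let $P'=A+\lambda'I$ and $\gamma=\|g\|_{P'^{-1}}$, so that $\gamma\le\sqrt{\lambda'}\varrho$. We first show that $y$ is $\lambda'$-calm for $F$.

Let $p$ minimize $F+\frac{\lambda'}2\|\cdot-y\|^2$ on the ball of radius $R$ around $y$, and put $w=y-p$. The optimality conditions give $\nabla F(p)=\bar\lambda w$ for some $\bar\lambda\ge\lambda'$, with $\bar\lambda=\lambda'$ if $\|w\|<R$. Every point of the segment $[p,y]$ is therefore $\bar\lambda$-calm for $F$. By (5),
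$$\gamma\|w\|_{P'}\ge\langle g,w\rangle=\int_0^1w^\top\big(\nabla^2F(p+sw)+\bar\lambda I\big)w\,ds\ge C_0^{-1}\|w\|_{P'}^2.$$
Hence $\sqrt{\lambda'}\|w\|\le\|w\|_{P'}\le C_0\gamma\le\sqrt{\lambda'}R/2$. It follows that $\bar\lambda=\lambda'$, and that every point within $R/2$ of $y$ is $\lambda'$-calm for $F$.

Since $\|P'^{-1}g\|\le\gamma/\sqrt{\lambda'}\le\varrho$, the segment $[y,u]$ consists of such points. Thus $\nabla^2F\preceq C_0P'$ on it, and Taylor's formula gives $F(u)\le F(y)-\gamma^2/(2C_0)$.

If $\lambda'=\lambda$, then $\gamma=|g|$. Otherwise $\gamma^2=\lambda'\varrho^2$ by the minimality of $\lambda'$. In that case $P^{-1}\preceq(\lambda'/\lambda)P'^{-1}$ gives $|g|^2\le\gamma^4/b^2$, so $\gamma^2\ge b|g|$. ∎

**Lemma B.5.** *Let $(F,A,\lambda)$ be admissible, and let $z$ minimize $F$. Suppose $F(x)-F(z)\le E$ and $r\ge\max\{\|x-z\|,R,E/(\lambda R)\}$. Then Reduce returns $x'$ with $F(x')\le F(x)$ and $F(x')-F(z)\le E/4$. It takes $O\big(\sqrt{\lambda r^2/E}+(r/R)^{2/3}\big)$ steps.*

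*Proof.* The step count and the monotonicity of $F(x)$ are immediate. Suppose the final gap exceeds $E/4$. Then all $7J$ steps are executed, and the gap exceeds $E/4$ throughout. Each accepted step lowers $F(x)$ by at least $\tau E/8$, so fewer than $6J$ steps are accepted.

Consider a rejected step, and put $h=F(y)-F(x)+\tau E/4$. By convexity, the point $y_z=(1-\tau)x+\tau z$ has $F(y_z)\le F(x)-\tau E/4$. Therefore
$$\tau\langle g,v-z\rangle=\langle g,y-y_z\rangle\ge F(y)-F(y_z)\ge h.$$
Rejection and Lemma B.4 give
$$h\ge\frac{\tau E}8+\frac1{2C_0}\min\{|g|^2,b|g|\}>0.$$
Expanding the square shows that the update of $v$ lowers $\|v-z\|_P^2$ by at least
$$\frac{h^2}{\tau^2|g|^2}\ge\min\Big\{\frac E{4C_0\tau},\ \frac{b^2}{4C_0^2\tau^2}\Big\},$$
where the first case uses the AM–GM inequality.

At the start, $v=x$. By (4) and Lemma B.1(iii) applied to $F$,
$$\|x-z\|_P^2\le50\,(4Er/R+\lambda r^2)\le250\lambda r^2.$$
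Since $b^2=\lambda R^2/(4C_0^2)$, the number of rejected steps is at most
$$\max\Big\{\frac{1000C_0\lambda r^2}{EJ},\ \frac{4000C_0^4r^2}{R^2J^2}\Big\}\le J\max\Big\{\frac{1000C_0}{10^{12}},\ \frac{4000C_0^4}{10^{18}}\Big\}\le J.$$
The total is less than $7J$, a contradiction. ∎

**Lemma B.6.** *Let $A$ be the Hessian at an $\ell$-calm point. Suppose $0<\ell'\le\ell$ and $L(x_0)-L^*\le E$. Then Anchor returns an $\ell'$-calm point, and its number of steps is*
$$O\bigg(\frac{\sqrt{\ell E}}{\ell'R}+\Big(\frac E{\ell'R^2}\Big)^{2/3}\bigg).$$

*Proof.* The radii $r_s=\sqrt{50}\,2^{-3s/2}E/(\ell'R)$ decrease to zero, and
$$\sum_{s\ge0}\nu_sr_s=\frac{\sqrt2}5\,\ell'R\sum_{s\ge0}2^{-s/2}\le\ell'R.\tag{6}$$
We show by induction that $F_{s-1}(x_s)-\min F_{s-1}\le E_s$. This holds for $s=0$. Suppose it holds for all $s\le t$, and let $z_t$ minimize $F_t$.

The values $F_s(x_s)=F_{s-1}(x_s)$ do not increase with $s$, because Reduce is monotone. Thus for $s\le t$,
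$$F_s(z_t)\le F_t(z_t)\le F_t(x_t)\le F_{s-1}(x_s).$$
Subtracting $F_{s-1}(z_t)$ gives $\frac{\nu_s}2\|z_t-x_s\|^2\le E_s$, that is, $\|z_t-x_s\|\le r_s$. Since $\nabla L(z_t)=\sum_{s\le t}\nu_s(x_s-z_t)$, inequality (6) yields $\|\nabla L(z_t)\|\le\ell'R$.

If $r_t\le R$, this proves that the output $x_t$ is $\ell'$-calm. Otherwise (6) gives $\sum_{s\le t}\nu_s\le\ell'$, so $(F_t,A,\ell)$ is admissible. Moreover, $F_t(x_t)-\min F_t\le E_t$ and $E_t=\nu_tr_t^2/2\le\ell Rr_t$. Lemma B.5 applies and completes the induction.

Round $s$ costs $O(\sqrt{\ell/\nu_s}+(r_s/R)^{2/3})$ steps. Both terms decrease geometrically in $s$, and their values at $s=0$ give the stated bound. ∎

**Proof of Theorem 3.3.** By Lemma B.1(iii), $n=\max\{1,4K\}$ is an allowed choice, and it gives $\Lambda=0$. It therefore suffices to prove the general statement.

*Invariants.* We show that at the start of every stage, $L_E(x)\le L^*+E$ and $A$ is the Hessian at an $\ell$-calm point. Both hold initially, by Lemma B.3.

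A refresh occurs only if $\ell>E/(NR^2)$. In that case
$$\ell'<\frac\ell{\sqrt N},\qquad\frac{\sqrt{\ell E}}{\ell'R}=N,\qquad\frac E{\ell'R^2}\le N^{3/2}.$$
By Lemma B.6, it preserves the second invariant and costs $O(N)$ steps. When the refreshes end, the anchor is $\lambda$-calm.

Let $z$ minimize $L_E$, and put $\nu=E/(2n^2R^2)$. Comparing $z$ with $\theta^*$ gives $\|z-\theta_0\|\le nR$ and $L^*\le L_E(z)\le L^*+E/4$. Since $N\le2n$, we have $\nu\le\lambda$ and $\|\nabla L(z)\|\le\nu nR\le\lambda R$. So $(L_E,A,\lambda)$ is admissible.

Next we check the conditions on $r$. The first invariant gives $\|x-\theta_0\|\le2nR$, so $\|x-z\|\le3nR$. Both $x$ and $z$ have loss at most $L^*+E$, and $E>\mu R^2/4$. Lemma B.1(iii) then gives $\|x-z\|\le8E/(\mu R)$. Also $r\ge R$, and $\lambda\ge\max\{E/(NR^2),\mu/2\}$ gives
$$\frac E{\lambda R}\le\min\Big\{NR,\frac{2E}{\mu R}\Big\}\le r.$$
By Lemma B.5, the new point satisfies $L_{E/2}(x)\le L_E(x)\le L_E(z)+E/4\le L^*+E/2$. This is the first invariant for the next stage.

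*Number of Hessians.* If the first stage has no refresh, then $\Delta/R^2\le n\mu/N$, and no refresh ever occurs. Otherwise the first refresh sets $\ell=\Delta/(NR^2)$. Each later refresh requires $\ell>\max\{\epsilon,n\mu R^2\}/(NR^2)$ and divides $\ell$ by at least $\sqrt N\ge(2n)^{1/3}$. So there are at most $1+\lceil3\Lambda/\ln(2n)\rceil$ refreshes. Lines 1 and 3 use two more Hessians.

*Burn-in.* The refreshes cost $O(N(1+\Lambda))$ steps in total. There are $O(1+\Lambda)$ stages with $E\ge n\mu R^2$. In each of them, Reduce costs $O(n/\sqrt N+n^{2/3})=O(N)$ steps. In a stage with $E=t\,n\mu R^2$ and $t<1$, we have $r\le8tnR$ and $\lambda r^2/E\le64tn^2/N$. Its cost is $O(\sqrt t\,N)$. Since $t$ halves from one stage to the next, these costs sum to $O(N)$.

*Local phase.* If $E\le\epsilon$ when the loop ends, we are done. Otherwise $E\le\mu R^2/4$. By Lemma B.1(iii), the sublevel set of $x$ lies within $R$ of $\theta^*$. By (2), $H\approx_4A$ on this set.

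Let $g=\nabla L(x)\ne0$ and $\gamma^2=g^\top A^{-1}g$. As long as the ray $x-sA^{-1}g$ stays in the sublevel set,
$$L(x-sA^{-1}g)\le L(x)-(s-2s^2)\gamma^2.$$
Hence the ray stays there for $s\le1/2$, and the step $s=1/4$ lowers the loss by at least $\gamma^2/8$. The bound $H\succeq A/4$ gives $L(x)-L^*\le2\gamma^2$. So each step multiplies the gap by at most $15/16$, and line 3 ends with gap at most $\epsilon$. ∎

### B.1 Lower bounds for deterministic algorithms

We combine the max-type resisting oracle of Nemirovski and Yudin (1983) with the chain of Nesterov (2004). The new requirements are to satisfy Assumption 3.2 and to have large curvature in every direction at the minimizer. Notation in this subsection is independent of the algorithms.

Fix integers $N\ge2$ and $k\ge1$, and orthonormal vectors $u_{j,i}$ for $1\le j\le N$ and $1\le i\le k$. Set
$$p=40\ln(Nk),\qquad G=\frac1{4k\sqrt N},\qquad\bar x=16pN\sqrt k\sum_{j,i}u_{j,i},\qquad\mu_0=\|\bar x\|^{-2}.$$
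Then $G\|\bar x\|=4pN$. Since $e^p\ge1024p^4(Nk)^4$, we also have $2(N+1)p^2e^{-p}\le\mu_0$.

**A truncated soft maximum.** Let $\phi(s)=\sum_{i\ge4}\max\{s,0\}^i/i!$ and $\delta=1/\phi'(p)\le2e^{-p}$. For $h\in\mathbb R^{N+1}$, define
$$S(h)=\min_t\Big\{t+\delta\sum_{j=0}^N\phi(h_j-t)\Big\}.$$
At the minimizing $t$, let $\pi_j,\omega_j,\omega_j'$ be the values of $\delta\phi',\delta\phi'',\delta\phi'''$ at $h_j-t$. Optimality gives $\sum_j\pi_j=1$, so $\max h-p\le t<\max h$. By the implicit function theorem, $t$ is a $C^2$ function of $h$. Thus $S$ is convex, nondecreasing and $C^3$, with $\nabla S=\pi$.

Since $0\le\phi\le\phi'$, we have $\max h-p\le S(h)\le\max h+1$. An entry with $h_j<\max h-p$ is *inactive*: deleting it does not change $S$ near $h$. For $s\ge0$, we have $\phi''-\phi'=s^2/2$ and $\phi'''-\phi''=s$. Therefore
$$\pi_j\le\omega_j\le\omega_j',\qquad\sum_j(\omega_j'-\pi_j)\le(N+1)p^2\delta\le\mu_0.\tag{7}$$

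**A rounded cone.** Define
$$a(s)=\frac Ge(1+s)^{-(1-1/p)/2}(1+e^{-2p}s)^{-1/(2p)},\qquad\psi(x)=\frac12\int_0^{\|x\|^2}a(s)\,ds.$$
With $s=\|x\|^2$, we have $\nabla\psi=a(s)x$, so $\|\nabla\psi\|\le G$. The Hessian has tangential eigenvalue $a(s)\le G$ and radial eigenvalue
$$a(s)\Big[\frac{1-1/p}{1+s}+\frac{1/p}{1+e^{-2p}s}\Big].$$
In particular, $\psi$ is convex, and $\nabla^2\psi\succeq\frac G8I$ on the unit ball.

The bracket is at least $1/(2p)$ for $\|x\|\le e^p$. Beyond that radius, $a(s)\le e^{-p}\le\mu_0$. Moreover, $|a'|\le a/(1+s)$ and $|a''|\le a/(1+s)^2$. Hence
$$\|\nabla^2\psi\|\le2p\big(\lambda_{\min}(\nabla^2\psi)+\mu_0\big),\qquad\|D^3\psi\|\lesssim\|\nabla^2\psi\|.\tag{8}$$

**The hard function.** Write $X_{j,i}=\langle u_{j,i},x\rangle$. For $1\le j\le N$, define
$$q_j(x)=\Big(1+\sum_{i<k}(X_{j,i}-X_{j,i+1})^2\Big)^{1/2}-1-\frac{X_{j,1}}{\sqrt k},\qquad h_j(x)=\psi(x)+q_j(x)-2pj.$$
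Each $q_j$ is convex, with $\|\nabla q_j\|\le3$ and $\nabla^2q_j\preceq4I$. Finally, let
$$h_0(x)=\psi(x-\bar x)-8pN,\qquad f(x)=S(h_0(x),\dots,h_N(x))+\frac{\mu_0}2\|x\|^2.$$
The function $f$ is strongly convex and satisfies Assumption 3.1.

**Lemma B.7.** *The following hold.*

*(i) $\nabla^2f\succeq\frac G8I$ at the minimizer, and $f(0)-\min f\le9pN$.*

*(ii) If $X_{N,k}=0$, then $f(x)-\min f\ge1$.*

*(iii) If $X_{j,k}=0$ and $X_{j',i}=0$ for all $j'>j$ and all $i$, then $h_0$ and all $h_{j'}$ with $j'>j$ are inactive at $x$.*

*Proof.* We use $|\psi(x)-\psi(x-\bar x)|\le4pN$ throughout.

If $\|x-\bar x\|\le1$, then $q_j(x)\le-16pN+3$, so $h_j<h_0-p$ for every $j\ge1$. On this ball, $f$ therefore equals $\psi(x-\bar x)+\frac{\mu_0}2\|x\|^2$ plus a constant. On its boundary,
$$\langle\nabla f(x),x-\bar x\rangle\ge\frac G8-\mu_0\|\bar x\|=\frac G8-\frac G{4pN}>0.$$
So the minimizer lies inside the ball, where $\nabla^2f\succeq\frac G8I$. The bounds on $S$ give $f(0)\le0$ and $-8pN-p\le\min f\le f(\bar x)\le-8pN+\frac32$. This proves (i).

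If $X_{j,k}=0$, then $X_{j,1}=\sum_{i<k}(X_{j,i}-X_{j,i+1})$. Cauchy–Schwarz gives $q_j\ge-1$, so $h_j\ge\psi(x)-1-2pj$. For $j=N$ this yields $f(x)\ge-1-2pN-p$, which proves (ii).

In case (iii), $h_0\le\psi(x)-4pN$ and $h_{j'}=\psi(x)-2pj'$. Both are less than $h_j-p$. ∎

**Lemma B.8.** *There is an absolute constant $c_1\in(0,1)$ such that $f$ satisfies (2) with radius $c_1/p$. If $k=1$, it satisfies Assumption 3.2 with this radius.*

*Proof.* For a vector $w$, let $\tilde w_j$ be $\langle\nabla h_j,w\rangle$ minus the $\omega$-weighted mean of these numbers over $j$. Then $\sum_j\omega_j\tilde w_j=0$ and $|\tilde w_j|\lesssim\|w\|$. Differentiating $\sum_j\pi_j=1$ shows that $\tilde w_j$ is the derivative of $h_j-t$ in direction $w$. The chain rule gives
$$D^2f[w,v]=\sum_j\omega_j\tilde w_j\tilde v_j+\sum_j\pi_jD^2h_j[w,v]+\mu_0\langle w,v\rangle,\tag{9}$$
$$\begin{aligned}D^3f[w,v,v']={}&\sum_j\omega_j'\tilde w_j\tilde v_j\tilde v_j'+\sum_j\omega_j\tilde w_jD^2h_j[v,v']\\&+\sum_j\omega_j\big(\tilde v_jD^2h_j[w,v']+\tilde v_j'D^2h_j[w,v]\big)+\sum_j\pi_jD^3h_j[w,v,v'].\end{aligned}\tag{10}$$

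*Condition (2).* Let $\chi(y)=\sqrt{1+\|y\|^2}$, so that $\chi^{-3}I\preceq\nabla^2\chi\preceq\chi^{-1}I$. Since $\chi^2$ is quadratic,
$$\chi\,D^3\chi[w,w,v]=-D\chi[v]\,D^2\chi[w,w]-2D\chi[w]\,D^2\chi[w,v].$$
Cauchy–Schwarz gives $|D^3\chi[w,w,v]|\le3\|v\|D^2\chi[w,w]$. Together with (8), this shows that for unit $v$,
$$|D^3h_j[w,w,v]|\lesssim p\big(D^2h_j[w,w]+\mu_0\|w\|^2\big).$$
Also, $0\preceq\nabla^2h_j\preceq5I$ gives $|\tilde w_jD^2h_j[w,v]|\lesssim\tilde w_j^2+D^2h_j[w,w]$. Insert these bounds into (10) with $v'=w$, and use (7) to compare the weights with those in (9). The result is
$$|D^3f[w,w,v]|\lesssim p\,D^2f[w,w].$$
Grönwall's inequality along segments gives (2).

*Assumption 3.2 for $k=1$.* Now each $q_j=-\langle u_{j,1},\cdot\rangle$ is linear. Write $H_f=\nabla^2f(x)$. We show that $|D^3f[w,v,v']|\lesssim p\|H_fw\|$ for unit vectors $v,v'$.

Let $\sigma=\mu_0+\sum_j\pi_j\|\nabla^2h_j\|$. By (8) and (9), $\sigma\le3p\,\lambda_{\min}(H_f)$. Thus
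$$\sigma\|w\|\le3p\|H_fw\|.\tag{11}$$
Put $z_j=\omega_j\tilde w_j$ and $z=(z_1,\dots,z_N)$. Then $z_0=-\sum_{j\ge1}z_j$, and
$$\sum_{j=0}^Nz_j\nabla h_j=-\sum_{j=1}^Nz_ju_{j,1}+z_0\big(\nabla\psi(x-\bar x)-\nabla\psi(x)\big).$$
The last term has norm at most $2G\sqrt N\|z\|=\|z\|/2$. By (9), the left side differs from $H_fw$ by at most $\sigma\|w\|$. Hence
$$\|z\|\le8p\|H_fw\|.\tag{12}$$

We now bound the four sums in (10). By (7) and (8), the third and fourth are $O(\sigma\|w\|)$. The second is at most $G\sum_{j\ge0}|z_j|\le\|z\|/2$ in absolute value.

By (7), the first sum equals $\sum_jz_j\tilde v_j\tilde v_j'+O(\mu_0\|w\|)$. Let $\beta_j=\langle\nabla h_j-\nabla\psi(x),v\rangle$, and let $\bar\beta$ be the $\omega$-weighted mean of the $\beta_j$. Then $\tilde v_j=\beta_j-\bar\beta$, with $\sum_{j\ge1}\beta_j^2\le1$, $|\beta_0|\le2G$ and $|\bar\beta|\le1$. Define $\beta_j'$ and $\bar\beta'$ from $v'$ in the same way. Since $\sum_{j\ge0}z_j=0$, the product $\bar\beta\bar\beta'$ contributes nothing, and
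$$\Big|\sum_jz_j\tilde v_j\tilde v_j'\Big|\le\sum_j|z_j|\big(2|\beta_j|+|\beta_j'|\big)\le3\big(\|z\|+2G|z_0|\big)\le5\|z\|.$$

By (11) and (12), all four sums are $O(p\|H_fw\|)$. So the derivative of the vector $\nabla^2f(x)w$ along any unit direction has norm $O(p\|\nabla^2f(x)w\|)$. Grönwall's inequality and Lemma B.1(i) finish the proof. ∎

**Lemma B.9.** *Let $d\ge2Nk$. Suppose a deterministic algorithm makes at most $T$ queries, of which at most $m$ are Hessian queries, and $T+m(k-1)<Nk$. Then for some choice of the $u_{j,i}$, its output has gap at least $1$ on $f$.*

*Proof.* We fix the vectors in lexicographic order. Each is chosen orthogonal to the earlier vectors and to all queries made so far. When a query $x$ arrives, fix the next vector $u_{j,i}$. If it is a Hessian query, also fix the rest of block $j$.

The query $x$ is orthogonal to $u_{j,i}$ and to every later vector. By Lemma B.7(iii), $f$ near $x$ is determined by $h_1,\dots,h_j$. The value and gradient of $q_j$ at $x$ involve only $u_{j,1},\dots,u_{j,i}$, and its Hessian involves only block $j$. So the answer does not depend on the vectors fixed later.

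At most $T+m(k-1)<Nk$ vectors are fixed in this way. Choose the rest, which include $u_{N,k}$, orthogonal to the output as well. The condition $d\ge2Nk$ leaves room for every choice. Lemma B.7(ii) now applies. ∎

**Proof of Theorem 3.4.** Translate so that $\theta_0=0$. Put $\mu_f=G/8$ and $R_f=c_1/p$, and rescale:
$$L(\theta)=\frac{\mu R^2}{\mu_fR_f^2}\,f\Big(\frac{R_f}R\theta\Big).$$
By Lemmas B.7 and B.8, this loss has stability radius $R$ and curvature at least $\mu$ at its minimizer. Its initial gap is $O(p^3kN^{3/2})\,\mu R^2$. A gap of at least $1$ for $f$ becomes a gap larger than $\mu R^2\ge\epsilon$.

Let $c_2>0$ be a sufficiently small absolute constant. If $kN^{3/2}\le c_2K/\ln^3K$, then $2Nk\le K\le d$ and $p\le40\ln K$, so the initial gap is at most $\Delta$.

For (b), take $N=2m$ and $k=\lfloor c_2K/(N^{3/2}\ln^3K)\rfloor$. For small enough $c$ we have $k\ge1$. Lemma B.9 gives $T>mk\gtrsim K/(\sqrt m\ln^3K)$.

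For (a), take $k=1$ and $N=\lfloor(c_2K/\ln^3K)^{2/3}\rfloor$. Lemma B.9 gives $T\ge N\gtrsim K^{2/3}/\ln^2K$.

It remains to prove the logarithmic term in (a). We work in one coordinate and add $\frac12\theta_i^2$ for each of the others. Fix a smooth function $\xi$, supported in $(-1,1)$, with zero integral and $\xi=1$ on $[-\frac12,\frac12]$. Choose $0<\zeta\le\frac16$ with $3\zeta\|\xi'\|_\infty\le\frac12$, and let $l_t=\zeta^t\sqrt\Delta$.

Start with $m_0=0$ and $L_0(\theta)=\frac34\theta^2$. We maintain that $L_t'(\theta)=\frac32(\theta-m_t)$ on the interval $I_t=[m_t-l_t,m_t+l_t]$, and that $I_t$ contains none of the first $t$ queries. Given the next query, choose $m_{t+1}=m_t\pm2\zeta l_t$ so that $I_{t+1}$ avoids it. Answer according to
$$L_{t+1}(\theta)=L_t(\theta)+\frac32(m_t-m_{t+1})\int_{-\infty}^\theta\xi\Big(\frac{s-m_t}{l_t}\Big)ds.$$
This changes nothing outside $I_t$, so earlier answers remain valid. Since $I_{t+1}$ lies in the middle half of $I_t$, the invariant is preserved and the changes to the second derivative never overlap. Hence $L_t''\in[1,2]$ for all $t$, and Assumption 3.2 holds for every $R$.

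Treat the output as query $T+1$. For the loss $L_{T+1}$, the initial gap is at most $l_0^2=\Delta$, and the output has gap at least $\frac12\zeta^{2(T+1)}\Delta$. Rescaling the variable makes the curvature at least $\mu$ without changing these gaps. Therefore $T+1\gtrsim\ln\frac\Delta{2\epsilon}\ge\ln\frac{\mu R^2}\epsilon$. Combining the two bounds proves (a). ∎

### B.2 Sharp rate of the unmodified Sophia update

**Proof of Theorem 3.5.** Work in the eigenbasis at $\theta_t$, with eigenvalues $\sigma_i$ and gradient entries $g_i$. Let $e_t=L(\theta_t)-L^*$ and
$$\Phi=\sum_i\min\{\rho|g_i|,\,g_i^2/\sigma_i\}.$$
The clipped vector $s$ satisfies $\|s\|\le R/2$, $\langle g,s\rangle=\Phi$ and $\sum_i\sigma_is_i^2\le\Phi$. By (2), $e_{t+1}\le e_t-\Phi/4$. This is the descent lemma of Liu et al. (2023).

For any $w$ with $\|w\|\le\rho$, condition (2) also gives
$$L(\theta_t)-L(\theta_t+w)\le\sum_i\Big(|g_i||w_i|-\frac{\sigma_iw_i^2}4\Big)\le\Phi.$$
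Take $w$ toward $\theta^*$, with length $\min\{\rho,\|\theta_t-\theta^*\|\}$. Convexity and Lemma B.1(iii) yield
$$\Phi\ge\min\Big\{e_t,\ \frac\rho2\sqrt{\mu e_t},\ \frac{\rho\mu R}4\Big\}.$$
We count the steps according to which term is smallest.

- If it is the third, the gap drops by at least $\rho\mu R/16$. This happens at most $32\sqrt d\,K$ times.
- If it is the second, $\sqrt{e_t}$ drops by at least $\rho\sqrt\mu/16$. This happens at most $32\sqrt{dK}$ times.
- If it is the first, then $e_t\le\mu R^2/(16d)$ and $e_{t+1}\le\frac34e_t$. This happens $O(1+\ln_+\frac{\mu R^2}{d\epsilon})$ times before the gap reaches $\epsilon$.

For the lower bound, take
$$L(\theta)=9\mu R^2\ln\cosh\frac{\theta_{[1]}}{3R}+\mu\sum_{i\ge2}\theta_{[i]}^2,\qquad\theta_0=(KR/3,0,\dots,0).$$
The Hessian is diagonal. Its first entry is $\mu\,\mathrm{sech}^2(\theta_{[1]}/(3R))$, whose logarithm is $\frac2{3R}$-Lipschitz, and its other entries equal $2\mu$. Since $\frac23<\ln2$, both assumptions hold, and the initial gap is at most $\Delta$.

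The first eigenvalue is simple, so every eigenbasis contains the first coordinate axis. Each step therefore moves $\theta_{[1]}$ by at most $R/(4\sqrt d)$. By Lemma B.1(iii), a gap below $\mu R^2/4$ requires $|\theta_{[1]}|\le R$. Hence $T\ge4\sqrt d\,(K/3-1)\ge\frac23\sqrt d\,K$. ∎
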